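\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=160mm,textheight=235mm,top=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Row}{\mathcal R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cf}{C_{\mathrm{full}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\nopagebreak\smallskip\noindent}

\title{A Short Proof of the Sharp Observability Costs for Parabolic Systems
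with Vanishing Skew-Symmetric Principal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for
$\partial_ty=(aI_n+\eps K)\Delta y$ on a bounded, Lipschitz, locally
star-shaped domain, with $a>0$ and $K$ a constant skew-symmetric matrix.
The output $By$, with $B$ a constant matrix, is observed in $L^1$ on a
space--time set of positive measure. Under the Kalman rank condition, Zhu
found the exact powers of $1/|\eps|$ at which the directional and
full-state observability costs grow as $\eps\to0$. We give a short proof
of this theorem under the same assumptions. It rests on the linear
recurrence that each mode of the output satisfies at equally spaced times.
The argument needs no rescaled system, no Tur\'an--Nazarov inequality, no
interpolation inequality and no telescoping series. Apart from textbook
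facts, it quotes only the spectral inequality for the scalar Laplacian,
which the original proof also uses.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Throughout, $\Omega$ is a bounded Lipschitz domain in $\R^d$ that is
connected and locally star-shaped \cite[Definition~4]{AEWZ}, and $a,T$ are
positive numbers. We are given a skew-symmetric matrix
$K\in\R^{n\times n}$ and a matrix $B\in\R^{m\times n}$ of rank $m$, where
$n\ge2$ and $1\le m\le n$. For a real parameter $\eps$, put
$A_\eps=aI_n+\eps K$. The system under study is
\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty=A_\eps\Delta y&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0\in L^2(\Omega;\R^n).
\end{cases}
\end{equation}
We write $|\cdot|$ for Euclidean norms and Lebesgue measure,
$\norm{\cdot}$ for the operator norm of a matrix, and $\norm{\cdot}_2$ for
norms in $L^2(\Omega)$. Let $(\phi_j)_{j\ge1}$ be a real orthonormal basis
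of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues
$0<\lambda_1\le\lambda_2\le\cdots$. If $y_0=\sum_jv_j\phi_j$ with
$v_j\in\R^n$, the solution is
\begin{equation}\label{eq:expansion}
y(t)=\sum_{j\ge1}e^{-\lambda_jtA_\eps}v_j\,\phi_j .
\end{equation}
The matrices $e^{sK}$ are orthogonal, so $\norm{y(t)}_2\le\norm{y_0}_2$.

Fix a measurable set $\D\subset\Omega\times(0,T)$ of positive measure.
For $\eps\ne0$ and a nonzero row $\ell\in\R^{1\times n}$, the costs
$\Cf(\eps)=\Cf(\eps;T,\D)$ and $C_\ell(\eps)=C_\ell(\eps;T,\D)$ are the
smallest constants for which all solutions satisfy
\begin{equation}\label{eq:costs}
\norm{y(T)}_2\le\Cf(\eps)\int_\D|By|\,dx\,dt,
\qquad
\norm{\ell y(T)}_2\le C_\ell(\eps)\int_\D|By|\,dx\,dt.
\end{equation}
A cost is $+\infty$ if no finite constant works. The equations decouple
at $\eps=0$, and data with values in $\ker B$ then produce no output. The
problem is to find how fast the costs grow as this limit is approached.

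The idea of our proof is already visible for the equation
$\partial_tw=(a+i\eps)\Delta w$ with output $\operatorname{Re}w$. A mode
of this output is a multiple of
$f(t)=e^{-a\lambda t}\cos(\eps\lambda t+\vartheta)$. Because $f$ can
vanish, one earlier value does not control $f(t)$. Two equally spaced
earlier values do, since
\[
f(t)=2e^{-a\lambda h}\cos(\eps\lambda h)\,f(t-h)-e^{-2a\lambda h}f(t-2h),
\qquad h>0.
\]
Both coefficients have modulus at most $2e^{-a\lambda h}$, whatever $\eps$
is. The high frequencies of the output therefore decay relative to the
past of the output itself, and the unobserved part of the state plays no
role. Moreover, the step $h$ is free, and can be chosen so that $t-h$ and
$t-2h$ are times at which an observation is available.

Rank conditions for parabolic systems observed or controlled on open
cylinders were obtained by Ammar-Khodja et al.\ \cite{ABDG} and by Lissy
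and Zuazua \cite{LZ}. On the quantitative side, Seidman \cite{Seidman}
related the cost of fast controls in finite dimension to the Kalman
structure, and Lasiecka and Seidman \cite{LS} estimated observability
costs for a thermoelastic system with small coupling.

For measurable observation sets, Phung and Wang \cite{PW} and Apraiz et
al.\ \cite{AEWZ} treated scalar equations by combining an interpolation
inequality with a telescoping series. Fu et al.\ \cite{FWYZ} extended this
method to the complex heat equation above, with fixed $\eps\ne0$, by means
of a Remez inequality. Zhu \cite{Zhu} then determined the exact orders of
the costs in \eqref{eq:costs}. That proof conjugates \eqref{eq:system} to
a rescaled system in a basis adapted to $(B,K)$, and establishes uniform
semigroup and Gramian bounds for the new system. It continues with the
Tur\'an--Nazarov inequality \cite{Nazarov}, an integral interpolation
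inequality and a telescoping series. Chen and Le Balc'h \cite{CLB} have
since characterized observability from measurable sets for general
constant coercive diffusion matrices with constant zeroth-order coupling.
Their theorem is stated for fixed matrices, and its proof also passes
through these last three steps.

The contribution of the present paper is a shorter proof of Zhu's theorem.
We estimate the output first and recover the state only once, at time $T$,
so no rescaled system is needed. The $n$-term version of the recurrence
above supplies the dissipation estimate. Averaged over $h$, it also takes
the place of the Tur\'an--Nazarov inequality. The absorption of one
weighted supremum then replaces both the interpolation inequality and the
telescoping series. Beyond textbook facts, we quote only the scalar
spectral inequality \eqref{eq:spectral} of \cite{AEWZ}, which is used in
\cite{CLB,FWYZ,Zhu} as well.

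The individual devices are old. The recurrence is the relation behind
Prony's method for exponential sums. Finding arithmetic progressions near
a density point is a Steinhaus-type argument, familiar from the regularity
theory of functional equations; see, for example, \cite{Kemperman}. The
frequency splitting is that of Lebeau and Robbiano \cite{LR}, in the
direct form due to Miller \cite{Miller}. Weighted suprema are absorbed in
a similar way in interior Schauder estimates \cite[Chapter~6]{GT}, and a
bound on such a supremum for the heat equation is derived from the
telescoping series in \cite[Remark~3]{AEWZ}.

Section~\ref{sec:modal} states the theorems and proves the estimates for a
single mode. Section~\ref{sec:measurable} derives the weighted
observability inequality on $\D$. Section~\ref{sec:sharp} deduces the sharp
costs, and Section~\ref{sec:control} records the consequence for null
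controls.

\section{Kalman depths and a modal recurrence}\label{sec:modal}

This section begins with the statements to be proved and then turns to the
finite-dimensional part of the argument. As in \cite{Zhu}, let $\Row_r$ be
the span of the rows of $B,BK,\dots,BK^r$, and let $\Row_{-1}=\{0\}$. The
Kalman rank condition says that
\begin{equation}\label{eq:kalman}
\Row_{n-1}=\R^{1\times n}.
\end{equation}
Under this condition, the depth of a nonzero row $\ell$ and the maximal
depth are
\[
\rho(\ell)=\min\{r:\ell\in\Row_r\},\qquad
q=\min\{r:\Row_r=\R^{1\times n}\}.
\]
The main theorem is \cite[Theorem~2.1]{Zhu}. We state it on an arbitrary
bounded range of $\eps$.

\begin{theorem}[Zhu]\label{thm:sharp}
Suppose that \eqref{eq:kalman} holds. Let $\eps_0>0$ and let $\ell$ be a
nonzero row. There are positive constants $c_\ell,M_\ell,c,C$ such that,
for all $0<|\eps|\le\eps_0$,
\begin{gather}
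c_\ell|\eps|^{-\rho(\ell)}\le C_\ell(\eps)\le M_\ell|\eps|^{-\rho(\ell)},
\label{eq:sharp-row}\\
c|\eps|^{-q}\le\Cf(\eps)\le C|\eps|^{-q}.\label{eq:sharp-full}
\end{gather}
In particular, $\Cf(\eps)$ is finite for all $\eps\ne0$. If
\eqref{eq:kalman} does not hold, $\Cf(\eps)$ is infinite for all
$\eps\ne0$.
\end{theorem}

The upper bounds come from the next estimate, which contains
\cite[Theorem~2.3]{Zhu} and requires no rank condition. We use the
convention $0^0=1$.

\begin{theorem}\label{thm:weighted}
Given $\eps_0>0$, there is $C=C(\Omega,a,T,\D,K,B,\eps_0)$ such that every
solution of \eqref{eq:system} with $|\eps|\le\eps_0$ satisfies
\begin{equation}\label{eq:weighted}
\Bigl(\sum_{r=0}^{n-1}|\eps|^{2r}\norm{BK^ry(T)}_2^2\Bigr)^{1/2}
\le C\int_\D|By|\,dx\,dt.
\end{equation}
\end{theorem}

In the rest of this section we consider one mode and its output,
\begin{equation}\label{eq:mode}
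z(t)=e^{-\lambda tA_\eps}v,\qquad f(t)=Bz(t),
\end{equation}
where $\lambda\ge\lambda_1$, $\eps\in\R$ and $v\in\R^n$. For $w\in\R^n$ we
abbreviate
\[
[w]_\eps=\Bigl(\sum_{r=0}^{n-1}|\eps|^{2r}|BK^rw|^2\Bigr)^{1/2}.
\]
Both parts of the following lemma come from the Cayley--Hamilton theorem.
Part~(ii) plays the role of the Gramian bound in \cite{Zhu}; the
differential equation in its proof is used for the same purpose in
\cite[Proposition~3.4]{CLB}.

\begin{lemma}\label{lem:CH}
\textup{(i)} For all $t\in\R$ and $h>0$,
\begin{equation}\label{eq:recurrence}
|f(t)|\le2^ne^{-a\lambda h}\sum_{k=1}^n|f(t-kh)|.
\end{equation}
\textup{(ii)} Given $\eps_0>0$, there is $C=C(a,K,B,\eps_0)$ such that
\begin{equation}\label{eq:jet}
[w]_\eps\le C\max_{0\le s\le1}|Be^{-sA_\eps}w|,
\qquad w\in\R^n,\quad|\eps|\le\eps_0.
\end{equation}
\end{lemma}

\begin{proof}
(i) All eigenvalues of $U=e^{-\lambda hA_\eps}$ have modulus
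$\theta=e^{-a\lambda h}<1$. Hence its characteristic polynomial
$\zeta^n+c_1\zeta^{n-1}+\dots+c_n$ has
$|c_k|\le\binom nk\theta^k\le2^n\theta$. Apply the identity
$U^n=-\sum_{k=1}^nc_kU^{n-k}$ to $z(t-nh)$ and multiply by $B$. The result
is $f(t)=-\sum_{k=1}^nc_kf(t-kh)$.

(ii) Let $p_\eps$ be the characteristic polynomial of $-\eps K$. For
$\xi\in(\R^m)^n$, let $g_{\eps,\xi}$ be the $\R^m$-valued solution of
\[
p_\eps(d/ds)\,g=0,\qquad\bigl(g(0),g'(0),\dots,g^{(n-1)}(0)\bigr)=\xi.
\]
The function $(\eps,\xi)\mapsto\max_{[0,1]}|g_{\eps,\xi}|$ is continuous
and positive on the compact set $\{|\eps|\le\eps_0,\ |\xi|=1\}$. By
homogeneity, $|\xi|\le C\max_{[0,1]}|g_{\eps,\xi}|$ for all $\xi$ and all
$|\eps|\le\eps_0$. Now $g(s)=Be^{-s\eps K}w=e^{as}Be^{-sA_\eps}w$ solves
the equation, because $p_\eps(-\eps K)=0$. Its initial data are
$g^{(r)}(0)=(-\eps)^rBK^rw$, so that $|\xi|=[w]_\eps$.
\end{proof}

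We now average \eqref{eq:recurrence} over the step $h$. Only sets of times
with density close to one will be needed, and this is the reason why no
Remez-type theorem has to be quoted.

\begin{proposition}\label{prop:modal}
Let $\tau>0$ and let $E\subset\R$ be a measurable set with
\begin{equation}\label{eq:density}
|(0,t)\setminus E|\le\frac t{4n^2},\qquad0<t\le\tau.
\end{equation}
Then, with $\kappa=n^22^{n+2}$, every mode \eqref{eq:mode} satisfies
\begin{equation}\label{eq:average}
|f(t)|\le\frac\kappa t\int_{E\cap(t/2,t)}|f(s)|\,ds,\qquad0<t\le\tau.
\end{equation}
Given $S\ge\tau$ and $\eps_0>0$, there is also a constant $C$, independent
of $\lambda\ge\lambda_1$, $|\eps|\le\eps_0$ and $v$, such that
\begin{equation}\label{eq:terminal}
[z(S)]_\eps\le C\int_{\tau/4}^\tau|f(s)|\,ds.
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\in(0,\tau]$. Let $H$ be the set of $h\in(0,t/(2n))$ for which
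$t-h,\dots,t-nh$ all belong to $E$. These points lie in $(t/2,t)$. By
\eqref{eq:density}, each of the $n$ conditions excludes a set of steps of
measure at most $t/(4n^2)$, so $|H|\ge t/(4n)$. Integration of
\eqref{eq:recurrence} over $H$ gives
\[
\frac t{4n}|f(t)|\le2^n\sum_{k=1}^n\int_H|f(t-kh)|\,dh
\le n2^n\int_{E\cap(t/2,t)}|f(s)|\,ds,
\]
which is \eqref{eq:average}.

Next put $\mu(\sigma)=\max_{[\tau/2,\sigma]}|f|$ for $\sigma\ge\tau$.
Since $Be^{-sA_\eps}z(S)=f(S+s/\lambda)$, estimate \eqref{eq:jet} shows
that $[z(S)]_\eps\le C\mu(S+1/\lambda_1)$. Take $h=\tau/(2n)$. If
$t\in[\sigma,\sigma+h]$, the points $t-h,\dots,t-nh$ lie in
$[\tau/2,\sigma]$, and so \eqref{eq:recurrence} yields
$\mu(\sigma+h)\le n2^n\mu(\sigma)$. Using this
$\lceil(S+1/\lambda_1)/h\rceil$ times, we get
$\mu(S+1/\lambda_1)\le C\mu(\tau)$. Finally,
$\mu(\tau)\le(2\kappa/\tau)\int_{\tau/4}^\tau|f|$ by \eqref{eq:average}.
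\end{proof}

\section{Absorption and weighted observability}\label{sec:measurable}

Here we sum over the modes and obtain Theorem~\ref{thm:weighted}. Denote
by $\Pi_\Lambda$ the orthogonal projection onto the span of the $\phi_j$
with $\lambda_j\le\Lambda$, applied to each component, and by $\Ball_R(x)$
the ball of center $x$ and radius $R$.

The one result we quote is \cite[Theorems~3 and~5]{AEWZ}. Let $0<R\le1$
and $\Ball_{4R}(x_*)\subset\Omega$, and let $\omega\subset\Ball_R(x_*)$ be
measurable with $|\omega|>0$. Then there is
$N_0=N_0(\Omega,R,|\omega|/|\Ball_R|)$ such that
\begin{equation}\label{eq:spectral}
\norm{\Pi_\Lambda g}_2\le N_0e^{N_0\sqrt\Lambda}\int_\omega|\Pi_\Lambda g|\,dx,
\qquad g\in L^2(\Omega),\quad\Lambda>0.
\end{equation}

We apply it to sections of $\D$, in the manner of \cite{AEWZ}. After
removing a null set, we may assume that $\D$ is a Borel set. Countably many
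balls $\Ball_R(x_*)$ of the above kind cover $\Omega$. By Fubini's theorem
we can therefore fix one of them, and a number $\delta>0$, such that
\[
\bigl\{t\in(0,T):|\{x\in\Ball_R(x_*):(x,t)\in\D\}|\ge\delta\bigr\}
\]
has positive measure. Let $t_*\in(0,T)$ be a density point of this set, and
put
\[
\omega_s=\{x\in\Ball_R(x_*):(x,t_*+s)\in\D\},\qquad
E=\{s>0:|\omega_s|\ge\delta\}.
\]
Then \eqref{eq:density} holds for some $0<\tau\le\min\{1,T-t_*\}$, which
we fix. Moreover, there is $N=N(\Omega,R,\delta,n)$ such that
\begin{equation}\label{eq:split}
\norm g_2\le Ne^{N\sqrt\Lambda}
\Bigl(\int_{\omega_s}|g|\,dx+\norm{(I-\Pi_\Lambda)g}_2\Bigr)
\end{equation}
for all $g\in L^2(\Omega;\R^m)$, $s\in E$ and $\Lambda>0$. To see this,
apply \eqref{eq:spectral} to each component of $g$ on a set
$\omega\subset\omega_s$ of measure exactly $\delta$, and use
\[
\norm g_2\le\norm{\Pi_\Lambda g}_2+\norm{(I-\Pi_\Lambda)g}_2,\qquad
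\int_\omega|\Pi_\Lambda g|\le\int_\omega|g|
+|\Omega|^{1/2}\norm{(I-\Pi_\Lambda)g}_2.
\]

The next proposition involves the output alone. Its constant does not
depend on $\eps$, $K$ or $B$.

\begin{proposition}\label{prop:output}
There is $\gamma>0$, depending only on $a$, $n$ and $N$, such that for
every $\eps\in\R$ and every solution of \eqref{eq:system},
\begin{equation}\label{eq:output}
\norm{By(t_*+t)}_2\le e^{\gamma/t}\int_\D|By|,\qquad0<t\le\tau.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:expansion}, we can write
\begin{equation}\label{eq:shifted}
y(t_*+t)=\sum_jz_j(t)\phi_j,\qquad
u(t):=By(t_*+t)=\sum_jf_j(t)\phi_j,
\end{equation}
where $z_j,f_j$ are of the form \eqref{eq:mode} with $\lambda=\lambda_j$.
Let $\gamma\ge64nN^2/a$, and set
\[
X=\int_\D|By|,\qquad M=\sup_{0<t\le\tau}e^{-\gamma/t}\norm{u(t)}_2.
\]
The supremum is finite, since $\norm{u(t)}_2\le\norm B\norm{y_0}_2$. We
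show that $M\le X$ when $\gamma$ is large. Fix $t\in(0,\tau]$ and choose
\[
h=\frac t{4n},\qquad\Lambda=\frac{16n\gamma}{at^2},
\qquad\text{so that}\qquad
a\Lambda h=\frac{4\gamma}t,\qquad N\sqrt\Lambda\le\frac\gamma{2t}.
\]

\step{Step 1. The high frequencies are bounded by $M$.}
Let $s\in(t/2,t)$. For $1\le k\le n$, the point $s-kh$ lies in $(t/4,t)$,
and hence $\norm{u(s-kh)}_2\le e^{4\gamma/t}M$. Apply
\eqref{eq:recurrence} to the $f_j$ with $\lambda_j>\Lambda$, and take the
$\ell^2$ norm in $j$. This gives
\begin{equation}\label{eq:high}
\norm{(I-\Pi_\Lambda)u(s)}_2
\le2^ne^{-a\Lambda h}\sum_{k=1}^n\norm{u(s-kh)}_2\le n2^nM.
\end{equation}

\step{Step 2. Averaging and absorption.}
Take the $\ell^2$ norm of \eqref{eq:average} over all modes, using
Minkowski's integral inequality. Then insert \eqref{eq:split} with
$g=u(s)$, and \eqref{eq:high}. Since $t\le1$, we find
\[
\norm{u(t)}_2\le\frac\kappa t\int_{E\cap(t/2,t)}\norm{u(s)}_2\,ds
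\le\frac{\kappa N}t\,e^{\gamma/(2t)}\bigl(X+n2^nM\bigr).
\]
Multiply by $e^{-\gamma/t}$, use $e^{-\gamma/(2t)}\le2t/\gamma$, and take
the supremum over $t$:
\[
M\le\frac{2\kappa N}\gamma\bigl(X+n2^nM\bigr).
\]
If also $\gamma\ge n2^{n+2}\kappa N$, the right-hand side is at most
$(X+M)/2$. As $M$ is finite, we conclude that $M\le X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Keep the notation \eqref{eq:shifted}, and let $S=T-t_*\ge\tau$. By
Parseval's identity, the left-hand side of \eqref{eq:weighted} equals
$\bigl(\sum_j[z_j(S)]_\eps^2\bigr)^{1/2}$. Estimate \eqref{eq:terminal},
Minkowski's integral inequality and \eqref{eq:output} give
\[
\Bigl(\sum_j[z_j(S)]_\eps^2\Bigr)^{1/2}
\le C\int_{\tau/4}^\tau\norm{u(s)}_2\,ds
\le Ce^{4\gamma/\tau}\int_\D|By|\,dx\,dt.\qedhere
\]
\end{proof}

\section{Sharp costs and an example}\label{sec:sharp}

It remains to read off the powers of $\eps$. For the lower bounds we test
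on the first eigenfunction, as in \cite{Zhu}. We prescribe the terminal
value of the test solution instead of its initial value, so that $\eps$
need not be small.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assume \eqref{eq:kalman}, and let $0<|\eps|\le\eps_0$ and
$r=\rho(\ell)\le n-1$. Write $\ell=\sum_{k=0}^rb_kBK^k$ with
$b_k\in\R^{1\times m}$. Theorem~\ref{thm:weighted} yields
\[
|\eps|^r\norm{\ell y(T)}_2
\le\sum_{k=0}^r|b_k|\,\eps_0^{r-k}\,|\eps|^k\norm{BK^ky(T)}_2
\le M_\ell\int_\D|By|\,dx\,dt,
\]
which is the upper bound in \eqref{eq:sharp-row}.

Because $\ell\notin\Row_{r-1}$, some $v\in\R^n$ satisfies $\ell v=1$ and
$BK^kv=0$ for $0\le k<r$. Consider the solution
\begin{equation}\label{eq:test}
y(x,t)=e^{-a\lambda_1t}\phi_1(x)\,e^{\eps\lambda_1(T-t)K}v,
\end{equation}
for which $\norm{\ell y(T)}_2=e^{-a\lambda_1T}$. The derivatives of
$s\mapsto Be^{sK}v$ of order less than $r$ vanish at $0$, and the
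derivative of order $r$ is bounded by $\norm{BK^r}|v|$ on $\R$. Thus
$|Be^{sK}v|\le\norm{BK^r}|v||s|^r$, and
\[
\int_\D|By|\,dx\,dt
\le T|\Omega|^{1/2}\norm{BK^r}|v|\,(\lambda_1T)^r|\eps|^r.
\]
The lower bound in \eqref{eq:sharp-row} follows.

Let $e_1,\dots,e_n$ be the coordinate rows. The definitions give
\[
\max_iC_{e_i}(\eps)\le\Cf(\eps)\le\sum_iC_{e_i}(\eps),
\qquad q=\max_i\rho(e_i).
\]
Hence \eqref{eq:sharp-row} implies \eqref{eq:sharp-full}. Since $\eps_0$
is arbitrary, $\Cf(\eps)$ is finite for all $\eps\ne0$.

Suppose finally that \eqref{eq:kalman} fails. Then some $v\ne0$ satisfies
$BK^kv=0$ for $k<n$, and hence for all $k$ by the Cayley--Hamilton
theorem. With this $v$, the solution \eqref{eq:test} has $By=0$ and
$y(T)\ne0$, so $\Cf(\eps)=+\infty$ for all $\eps\ne0$.
\end{proof}

\begin{remark}\label{rem:general}
Skew-symmetry is not needed for small $\eps$. Let $K$ be any real matrix,
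and let $|\eps|\le\eps_0$ with $\eps_0\norm K\le a/2$. Then
$\norm{e^{-sA_\eps}}\le e^{-as/2}$ for $s\ge0$. Consequently
Lemma~\ref{lem:CH}(i) and the proof of Proposition~\ref{prop:output} hold
with $a/2$ in place of $a$. The bound on the output of \eqref{eq:test}
acquires a factor $e^{a\lambda_1T/2}$, and nothing else changes.
Theorems~\ref{thm:sharp} and~\ref{thm:weighted} therefore hold for such
$K$, provided that all their assertions are restricted to this range of
$\eps$.
\end{remark}

\begin{example}
Let $K$ be skew-symmetric and tridiagonal, with $K_{i,i+1}\ne0$ for $i<n$,
and let $B=e_1$. By induction, $\Row_r$ is spanned by $e_1,\dots,e_{r+1}$
for $0\le r<n$. As $\eps\to0$, the cost of the $i$th component thus has
order $|\eps|^{-(i-1)}$, and the full-state cost has order
$|\eps|^{-(n-1)}$. This family includes the complex heat equation ($n=2$)
and the three-component example of \cite{Zhu}.
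\end{example}

\section{Null controls of minimum norm}\label{sec:control}

For completeness we derive the control statement
\cite[Theorem~5.1]{Zhu}. The argument is the usual duality, as in that
paper, and we claim no novelty for it. Given a measurable set
$\Q\subset\Omega\times(0,T)$ of positive measure and a control
$\eta\in L^\infty(\Q;\R^m)$, extended by zero, let $\psi$ solve
\[
\partial_t\psi=(aI_n-\eps K)\Delta\psi+B^\top\eta,\qquad
\psi|_{\partial\Omega}=0,\qquad\psi(0)=\psi_0\in L^2(\Omega;\R^n).
\]
We call $\eta$ a null control for $\psi_0$ if $\psi(T)=0$. Put
$\Q^\sharp=\{(x,t):(x,T-t)\in\Q\}$.

\begin{corollary}
Suppose that \eqref{eq:kalman} holds and $\eps\ne0$. Every $\psi_0$ has a
null control of least $L^\infty$ norm. The supremum of this least norm over
$\norm{\psi_0}_2=1$ equals $\Cf(\eps;T,\Q^\sharp)$, and so has exact order
$|\eps|^{-q}$ as $\eps\to0$.
\end{corollary}

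\begin{proof}
Since $(aI_n-\eps K)^\top=A_\eps$, every solution $y$ of \eqref{eq:system}
satisfies
\[
\langle\psi(T),y_0\rangle=\langle\psi_0,y(T)\rangle
+\int_\Q\eta(x,t)\cdot By(x,T-t)\,dx\,dt,
\]
where the brackets denote the $L^2$ inner product. Thus $\eta$ is a null
control exactly when the right-hand side vanishes for all $y_0$. By the
Hahn--Banach theorem and the duality $(L^1)^*=L^\infty$, a null control of
norm at most $L$ exists if and only if
\[
|\langle\psi_0,y(T)\rangle|\le L\int_{\Q^\sharp}|By|\,dx\,dt
\qquad\text{for all }y_0.
\]
The set of such $L\ge0$ is closed, so the least norm is attained whenever a
null control exists. The inequality holds for all unit vectors $\psi_0$
exactly when $L\ge\Cf(\eps;T,\Q^\sharp)$. Theorem~\ref{thm:sharp}, with
$\D=\Q^\sharp$, completes the proof.
\end{proof}

\end{document}
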